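\documentclass[runningheads]{llncs}
\usepackage{amsmath}

\begin{document}
\title{Two-Bar Charts Packing by Rounding Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle
\begin{abstract}
In the Two-Bar Charts Packing Problem (2-BCPP), $n$ charts with two bars each have to be placed in a unit-height strip of the least possible length $OPT$. Erzin, Melidi, Nazarenko, and Plotnikov showed that their three-stage $O(n^2)$-time algorithm $A$ finds a packing of length at most $2\,OPT+1$. We obtain this estimate, for arbitrary two-bar charts and in $O(n\log n)$ time, from one explicit formula: the charts are sorted by the difference of their bar heights, and each position is a doubled partial sum of heights, rounded up. The bound on the length is then immediate, and feasibility takes a few lines. We also give a separate short proof for algorithm $A$ itself. Neither proof uses any earlier result.
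\end{abstract}

\section{Introduction}
Bar charts packing comes from planning the development of an oil and gas field \cite{Invest20}. The yearly output of a project is drawn as a bar chart (BC). The projects have to be scheduled in as few years as possible, while their joint output in any year stays within a given capacity. If every project lasts two years, we get the Two-Bar Charts Packing Problem (2-BCPP), a strongly NP-hard generalization of bin packing.

The first guaranteed estimate for 2-BCPP is the main theorem of Erzin, Melidi, Nazarenko, and Plotnikov \cite{Erzin20}: their algorithm $A$ runs in $O(n^2)$ time and returns a packing of length at most $2\,OPT+1$. The algorithm merges BCs until all but at most one are \emph{big}, that is, have a bar higher than $1/2$. It then builds two greedy packings in opposite directions and pushes them together. The proof follows the density of each greedy packing step by step, and then examines the ways in which the two packings can meet.

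Much of the later work assumes that all BCs are big. For this case the ratio $3/2$ was obtained in 2021 \cite{Erzin21}. Erzin and Shenmaier lowered it to $16/11$ \cite{Shenmaier22}, and the estimate $4/3\,OPT+2/3$ followed in 2023 \cite{Kononov23}. Linearly ordered packings were studied in \cite{Linear23}. For arbitrary BCs, Barkel and Delorme \cite{Barkel23} developed exact methods and derived bounds from related packing problems. Nazarenko \cite{Nazarenko24} updated the accuracy and time estimates of several earlier algorithms. We know the last three papers only from their abstracts, so we claim no priority for any estimate or running time below. Our contribution is the argument.

We write the packing down directly. Sort the BCs by $a_i-b_i$, where $a_i$ and $b_i$ are the heights of the first and second bars, and start BC $i$ in the cell
$$
 \big\lceil 2(a_1+b_1+\dots+a_{i-1}+b_{i-1}+a_i)\big\rceil .
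$$
Theorem~\ref{thR} says that this packing is feasible and has length at most $2\,OPT+1$. There is no distinction between big and small BCs, no merging, no greedy procedure, no induction, and no joining of two packings. Since the theorem of \cite{Erzin20} names a particular algorithm, we also prove it for that algorithm (Theorem~\ref{thA}). A reader who wants only the guarantee and the time bound can stop after Theorem~\ref{thR}.

Several ingredients are not ours. As in \cite{Erzin20}, the lower bound on $OPT$ is the total height of the bars. Laying items end to end and cutting the line at equal intervals goes back to McNaughton's rule for preemptive scheduling \cite{McNaughton59}. Erzin and Shenmaier \cite{Shenmaier22} compare $a_i+b_j$ with $b_i+a_j$ in order to pull apart two BCs that occupy the same cells; our sorting is based on the same comparison.

Section 2 contains the definitions. Section 3 presents the rounding algorithm and its analysis, Section 4 treats algorithm $A$, and Section 5 concludes.

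\section{Formulation of the problem}
A horizontal strip of height 1 is cut into unit-width \emph{cells} numbered $1,2,\ldots$ The input is a set $S$ of $n\geq 1$ BCs. BC $i$ has a first bar of height $a_i\in(0,1]$ and a second bar of height $b_i\in(0,1]$, both of unit width. We use the symbols $a_i$ and $b_i$ for the bars as well as for their heights.

\begin{definition}
A \emph{packing} $p$ gives each BC $i$ a positive integer \emph{position} $p(i)$. The bar $a_i$ goes to the cell $p(i)$, and the bar $b_i$ to the cell $p(i)+1$.
\end{definition}

\begin{definition}
The \emph{load} of a cell is the total height of its bars. A packing is \emph{feasible} if no load exceeds 1. Its \emph{length} is the number of non-empty cells.
\end{definition}

Empty cells can be deleted from a packing without separating the bars of any BC, so gaps do no harm.\\

\textbf{The 2-BCPP asks for a feasible packing of the least length, denoted by $OPT$.}\\

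Let $W=\sum_{i\in S}(a_i+b_i)$. Every cell of a feasible packing holds at most 1, so $W\leq OPT$. As $OPT$ is an integer,
\begin{equation}\label{eW}
 \lceil 2W\rceil+1\leq 2\,OPT+1.
\end{equation}
Running time is measured in arithmetic operations and comparisons.

\section{Rounding algorithm $R$}
Algorithm $R$ numbers the BCs so that $a_1-b_1\leq\dots\leq a_n-b_n$ and returns
$$
 p(i)=\lceil 2s_i\rceil,\qquad\text{where}\quad s_i=a_1+b_1+\dots+a_{i-1}+b_{i-1}+a_i .
$$
If all bars are laid end to end on a line, then $s_i$ is the point at which the two bars of BC $i$ touch.

\begin{theorem}\label{thR}
For every instance of 2-BCPP, algorithm $R$ finds in $O(n\log n)$ time a feasible packing of length at most $\lceil 2W\rceil+1\leq 2\,OPT+1$.
\end{theorem}
\begin{proof}
The algorithm consists of one sorting and one pass through the list. Since $0<s_i<W$, only the cells $1,\ldots,\lceil 2W\rceil+1$ are used. In view of (\ref{eW}), it remains to check feasibility.

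Fix a non-empty cell. As $p$ is non-decreasing, the BCs with a bar in this cell have consecutive numbers $i,\ldots,j$. A single bar always fits, so let $i<j$. The bars of these BCs other than $a_i$ and $b_j$ have total height
$$
 d=b_i+(a_{i+1}+b_{i+1})+\dots+(a_{j-1}+b_{j-1})+a_j=s_j-s_i .
$$
\begin{itemize}
 \item If $p(j)=p(i)+1$, then $2d<2$. The cell contains neither $a_i$ nor $b_j$, so its load is at most $d<1$.
 \item If $p(j)=p(i)$, then $2d<1$. The sorting gives $a_i+b_j\leq b_i+a_j\leq d$, so the load is at most $a_i+d+b_j\leq 2d<1$.\qed
\end{itemize}
\end{proof}

\begin{remark}\label{remLinear}
A coarser order reduces the time to $O(n)$. List first the BCs whose second bar is higher than $1/2$, then those with both bars at most $1/2$, and then the rest. The order was used only in the case $p(j)=p(i)$. In that case $b_i+a_j\leq d<1/2$, so $i$ is not in the first group and $j$ is not in the third. Since $i<j$, both are in the second group. The cell contains only one of the bars $a_i$ and $b_j$, so its load is at most $d+1/2<1$.
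\end{remark}

\begin{remark}
The coefficient of $W$ cannot be lowered for any algorithm. This is shown by an example from \cite{Erzin20}: $n$ BCs with $a_i=1$ and $b_i=\varepsilon$ need $2n$ cells, while $W=(1+\varepsilon)n$.
\end{remark}

\section{Algorithm $A$}
We recall the algorithm of \cite{Erzin20}. Call a BC \emph{small} if both its bars are at most $1/2$. The greedy procedure $GA$ repeatedly finds the leftmost position at which some unplaced BC fits, and puts there the first such BC of its list. A placement never creates a new feasible position, so the positions chosen by $GA$ do not decrease. Algorithm $A$ works as follows.
\begin{enumerate}
 \item While there are two small BCs $i$ and $j$, \emph{merge} them into one BC with bars $a_i+a_j$ and $b_i+b_j$.
 \item Divide the big BCs into a set $S_1$ with $a_i\geq b_i$ and a set $S_2$ with $a_i\leq b_i$. Append the remaining small BC, if there is one, to $S_1$. Build the \emph{left packing} from $S_1$ by $GA$, and the \emph{right packing} from $S_2$ by the mirror image of $GA$.
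 \item Put the right packing just after the left one, and slide it to the left within the strip as far as feasibility permits.
\end{enumerate}
Algorithm $R$ rounds the partial sums $s_k$. To estimate algorithm $A$, we round their increments $b_k+a_{k+1}$ instead.

\begin{theorem}\label{thA}
For every instance of 2-BCPP, algorithm $A$ finds in $O(n^2)$ time a feasible packing of length at most $\lceil 2W\rceil+1\leq 2\,OPT+1$.
\end{theorem}
\begin{proof}
Every stage preserves feasibility and $W$. Stage 1 takes one pass. A step of $GA$ tests at most three positions for each BC, namely the last position used and the next two. Stage 3 tests $O(n)$ shifts in $O(n)$ time each. So the total time is $O(n^2)$.

If stage 2 puts the small BC at the position of another BC of $S_1$, regard the two as merged. Then, within each of the two packings, all positions are distinct. Going from left to right, number the BCs of the left packing $1,\ldots,r$ and those of the right packing $r+1,\ldots,m$. Put $b_0=a_{m+1}=0$ and $t_k=b_k+a_{k+1}$, so that $t_0+\dots+t_m=W$. The final length $L$ satisfies
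\begin{equation}\label{eA}
 L\leq\lceil t_0\rceil+\dots+\lceil t_m\rceil .
\end{equation}
Indeed, $t_0$ and $t_m$ are single bars and take one cell each. Any other $t_k$ consists of two bars, and we must see that one cell is saved when $t_k\leq1$. For $k<r$, once BC $k$ is placed, $b_k$ is alone in the last non-empty cell, so $GA$ puts $a_{k+1}$ there. The case $k>r$ is the mirror image. For $k=r$, the bars $b_r$ and $a_{r+1}$ are alone in the facing end cells of the two packings, so stage 3 saves at least one cell.

We have $\lceil t\rceil<2t+1$ for all $t>0$, and $\lceil t\rceil<2t$ for $t>1/2$. If $k>r$, then $t_k\geq b_k>1/2$. If $k<r$, then $t_k\geq a_{k+1}>1/2$, unless BC $k+1$ is the small one. So at most two of the $t_k$ fail to exceed $1/2$, and (\ref{eA}) gives $L<2W+2$. Hence $L\leq\lceil 2W\rceil+1$, and (\ref{eW}) completes the proof.\qed
\end{proof}

\begin{remark}
Unlike the proof of Theorem~\ref{thR}, this proof keeps the idea of \cite{Erzin20}: a bar higher than $1/2$ pays for one cell, and two bars that do not fit together pay for two. Inequality (\ref{eA}) replaces the step-by-step tracking of density, and it accounts for the leftover small BC explicitly.
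\end{remark}

\section{Conclusion}
For arbitrary two-bar charts, a packing of length at most $2\,OPT+1$ is given by the formula $p(i)=\lceil 2s_i\rceil$ after sorting by $a_i-b_i$. Its feasibility rests on the single inequality $a_i+b_j\leq b_i+a_j$ for $i<j$. With the order of Remark~\ref{remLinear}, the same formula works in linear time. Rounding the increments instead of the sums gives the estimate for algorithm $A$. Both arguments compare the length only with the total height $W$, so a ratio below 2 would require a stronger lower bound on $OPT$.

\end{document}
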